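# The Memory Cost of Aggregating Memory-Limited Learners

Claude

*Autonomous unpublished manuscript*

A team of $m$ memory-limited inductive inference machines reads a recursive $\{0,1\}$-valued function in natural order, and at least $n>m/2$ of them identify it. We determine how much memory a single machine needs in order to aggregate such teams. Let $b$ be recursive, and allow the aggregator $b(t)+O(1)$ bits after $t$ data. If $t-b(t)$ is bounded above, every team can be aggregated deterministically. Otherwise there is a team for which no probabilistic aggregator can guarantee success with probability above $n/m$, the value obtained by imitating a random member. This holds even if the aggregator has a free clock and a free rereadable random tape, and must respect the bound only on successful runs. The lower bound extends to teams of aggregators.

## 1. INTRODUCTION

Suppose that you retain a thousand consultants to watch a stream of binary observations. They keep no files. Each revises her theory using only the latest observations and the theory she already holds. You are promised that at least 999 of them will settle on a correct theory of the stream, and you wish to do the same. How large a filing cabinet do you need?

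You could draw a consultant by lot and imitate her. This fails at most one time in a thousand, and when it succeeds your files stay bounded. Alternatively, you could file every observation, reconstruct all the theories, and combine them. This never fails. Keeping only the current theories need not be cheaper, since an unsuccessful consultant may code everything she sees into her ever-changing theory.

We show that in the worst case there is nothing between these two policies. If your cabinet falls short of the data by a computable amount that tends to infinity, however slowly, then you can guarantee no more than the lottery does.

The aggregation problem is due to Osherson, Stob, and Weinstein (1986), henceforth OSW. They show that majority teams can always be aggregated on total functions (Proposition 4.C). They also give three memory-limited language learners that have no memory-limited aggregator (Proposition 7.C). The latter is the closest published result known to us. We extend it to functions presented in natural order, to every success ratio below 1, to probabilistic aggregators, and to the largest possible range of recursive memory bounds.

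Without memory restrictions, teams and probabilistic learners of functions were classified by Pitt (1989) and Pitt and Smith (1988). In particular, any success ratio or probability above $1/2$ can be converted into certainty. Jain and Sharma (1995) find aggregation thresholds for other criteria, and Meyer (1997) studies probability hierarchies under monotonicity constraints. Memory-limited learning goes back to Wiehagen (1976) and Wexler and Culicover (1980). Our way of counting long-term memory in bits is adapted from Freivalds, Kinber, and Smith (1995).

Counting states shows that a forgetful aggregator confuses some pairs of inputs, but this does not suffice. A random checksum of a few bits separates any fixed pair with high probability. With nearly $t$ bits available, two random tapes need not confuse any common pair at all. We therefore surround the true course of events with a tree of *rehearsals*, each based on an independently imagined past. Team members who remember better recognize a rehearsal as false, whereas the aggregator almost certainly treats some rehearsal as it treats the truth.

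Three borrowed ideas enter the proof. Members store data in their conjectures, as in OSW's Proposition 7.C. Lemma 4.B is a self-referential form of the locking argument of Blum and Blum (1975). Rehearsals resemble the rewinding used in zero-knowledge simulation (Goldwasser, Micali, and Rackoff, 1989).

Section 3 states the results, and Sections 4–6 prove the lower bound.

## 2. PRELIMINARIES

We use an acceptable numbering $\varphi_e$ of the partial recursive functions, the associated r.e. sets $W_e$, and a bijective pairing $\langle\cdot,\cdot\rangle$. Put $[m]=\{1,\dots,m\}$.

The letter $f$ ranges over total recursive $\{0,1\}$-valued functions, regarded also as infinite binary strings. An *index for* $f$ is an r.e. index for its graph. The *natural text* for $f$ is $\langle0,f(0)\rangle,\langle1,f(1)\rangle,\dots$. A *learner* is a partial recursive function from finite data sequences to indices. It *identifies* $f$ if it is defined throughout the natural text and converges there to an index for $f$.

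**DEFINITION 2.A.**

(i) A learner is *memory-limited* if, for some $s$, its conjecture is determined by its previous conjecture and the last $s$ data.

(ii) A team of $m$ learners *$[n,m]$-identifies* $f$ if all members are defined throughout the natural text for $f$ and at least $n$ of them identify $f$.

**DEFINITION 2.B.** An *aggregator* is an oracle machine $M$ whose *states* are binary strings. Its run on $f$ with oracle $\alpha\in\{0,1\}^N$ begins in the empty state $q_0$ and continues by
$$(q_{t+1},e_t)=M^\alpha(t,q_t,f(t)).$$
If a computation diverges, all later states are taken to be $\bot$. Given $b:N\to N$, the run *succeeds in space* $b$ if no state is $\bot$, the conjectures $e_t$ converge to an index for $f$, and
$$\sup_t\,(|q_t|-b(t))<\infty .$$
Probabilities refer to a uniformly random $\alpha$. An aggregator that ignores $\alpha$ is *deterministic*.

The supremum may depend on $f$ and $\alpha$. There is no charge for the clock, the oracle, the output, or the work space of a single step. Aggregators will be chosen after the team, so they may contain its programs.

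**LEMMA 2.A.** *For each memory-limited learner $\psi$, some deterministic aggregator succeeds in space $0$ on every $f$ that $\psi$ identifies.*

*Proof.* Store the current conjecture of $\psi$ and the last $s$ bits. To update, search for a binary input of the right length that has the same last $s$ bits and the same previous conjecture, and on which $\psi$ is defined. Its value is the required conjecture. If $\psi$ converges, the states have bounded length. ∎

## 3. AGGREGATION IN BOUNDED SPACE

**DEFINITION 3.A.** $P_b(n,m)$ is the supremum of the $p\in[0,1]$ with the following property. For every team of $m$ memory-limited learners, some aggregator succeeds in space $b$ with probability at least $p$ on every $f$ that the team $[n,m]$-identifies.

**PROPOSITION 3.A.** *Let $b$ be total recursive and let $m/2<n\le m$. Then*
$$P_b(n,m)=\begin{cases}1&\text{if }t-b(t)\text{ is bounded above},\\ n/m&\text{otherwise.}\end{cases}$$

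The lower bound holds in a more general form, with several aggregators and arbitrary coalitions.

**DEFINITION 3.B.** Let $S_1,\dots,S_k$ be nonempty subsets of $[m]$, and let $\mathcal B$ be a family of subsets of $[l]$ closed under supersets, where $k,l\ge1$. Their *copying value* is
$$v=\max_{\pi:[l]\to[m]}\ \frac1k\,\bigl|\{a\in[k]:\pi^{-1}(S_a)\in\mathcal B\}\bigr|.$$

Thus $v$ measures what $l$ aggregators achieve, averaged over the coalitions $S_a$, when each imitates one member.

**PROPOSITION 3.B.** *Let $m\ge1$, and let $b$ be total recursive with $t-b(t)$ unbounded above. There is a team of $m$ total memory-limited learners with the following property. Let $S_1,\dots,S_k,\mathcal B,v$ be as in Definition 3.B, let $M_1,\dots,M_l$ be aggregators sharing one oracle, and let $\varepsilon>0$. Then there is an $f$, identified by all members of some $S_a$, such that*
$$\Pr\bigl[\{j: M_j\text{ succeeds on }f\text{ in space }b\}\in\mathcal B\bigr]\le v+\varepsilon .$$

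*Proof of Proposition 3.A.* An aggregator can use its oracle to select a member uniformly and then apply Lemma 2.A. Hence $P_b(n,m)\ge n/m$.

If $t-b(t)$ is unbounded above, apply Proposition 3.B with $l=1$, $\mathcal B=\{\{1\}\}$, and the list of all $n$-element subsets of $[m]$. Here $v=n/m$.

If $t-b(t)$ is bounded above, the aggregator can store all the data and use the method of OSW's Proposition 4.C. It cycles through the $n$-element sets $G$ of members, conjecturing the union of the sets conjectured by $G$. It leaves $G$ when a member of $G$ changes conjecture, or when $t$ steps of enumeration show that the union is not single-valued. A set of correct members that have converged is never left, so the aggregator settles on some $G$. Since $2n>m$, this $G$ contains a correct member. The union is single-valued and contains the graph of $f$, so it equals that graph. ∎

**COROLLARY 3.A.** *Let $b$ be total recursive with $t-b(t)$ unbounded above, and let $1\le n<m$.*

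(i) *There is a team of $m$ memory-limited learners such that no memory-limited learner identifies every $f$ that the team $[n,m]$-identifies.*

(ii) *For $0<p<p'\le1$ there is a class of functions throughout which some aggregator succeeds in space $0$ with probability at least $p$, but none succeeds in space $b$ with probability at least $p'$.*

(iii) *The following are equivalent.*

- *For every team of $m$ memory-limited learners there are $l$ deterministic aggregators, at least $n'$ of which succeed in space $b$ on each $f$ that the team $[n,m]$-identifies.*
- *For some $\pi:[l]\to[m]$, every $n$-element subset of $[m]$ has at least $n'$ preimages.*

*Proof.* The two bounds $n/m$ in the preceding proof did not use $n>m/2$. They give (i) by Lemma 2.A, and (ii) by choosing a ratio in $[p,p')$. In (iii), a suitable $\pi$ tells each aggregator whom to imitate. If there is none, then $v<1$, and Proposition 3.B applies with $\varepsilon<1-v$. ∎

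OSW require aggregation text by text. Hence (i) shows that memory limitation cannot be preserved on their $\mathcal T_{\mathrm{RE}_{\mathrm{svt}}}$, where unrestricted majority aggregation is always possible.

## 4. THE TEAM

Fix $m$ and $b$ as in Proposition 3.B. Put $c_0=0$, and let $c_{r+1}$ be the least $t>c_r$ with $t-b(t)\ge c_r+3r+2$. *Block* $r$ consists of the positions in $[c_r,c_{r+1})$. Its first bit is its *flag*, and the other $L_r=c_{r+1}-c_r-1$ bits form its *body*. Define
$$Q_r=2^{\,b(c_{r+1})+r+1},\qquad R_r=2^rQ_r .$$
Then
$$Q_r/R_r=2^{-r},\qquad R_r\,2^{-L_r}\le2^{-r}.\tag{1}$$

**DEFINITION 4.A.**

(i) A binary block with flag $0$ is *plain*. A *starred* block has flag $0$ and a body consisting entirely of the symbol $*$.

(ii) A *pattern* is a finite initial sequence of binary and starred blocks. A *filling* of a pattern replaces its stars by bits.

(iii) Fix an effective coding of the triples $(S,\rho,e)$, where $S\subseteq[m]$, $\rho$ is a pattern, and $e\in N$. A *header for* $(S,\rho,e)$ is a binary block with flag $1$ that begins at or after position $|\rho|$, and in whose body the number of ones is the code of the triple.

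Since $L_r>r$, any triple has a header in every sufficiently late block.

Member $i$ is always either *awake* or *asleep*, and starts awake. Its *record* of a binary string is that string with "?" in place of the bits it slept through. It follows three rules.

1. While awake, it records every bit and conjectures the empty set.
2. While asleep, it ignores the data until it meets a flag $1$. It then wakes and records that flag.
3. At the end of a header for $(S,\rho,e)$, it checks whether $i\in S$ and whether the first $|\rho|$ symbols of its record equal the record it would make of some filling of $\rho$. If so, it takes the least such filling $x$, conjectures the graph of $\lambda t.\varphi_e(x,t)$, and falls asleep. Otherwise it stays awake.

Rule 3 calls only for simulations on shorter strings, so it is effective. The member's internal state does not change during sleep. On waking, it supplies the missing question marks from the argument of the current datum. To define it on arbitrary sequences, let it ignore data that are malformed or do not fit its record.

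By padding, make the conjectured index a one-one recursive function of the internal state. Each member is then total and memory-limited, with $s=1$.

**DEFINITION 4.B.** Member $i$ *hears* a block of $\rho$ if it is awake throughout the body of that block on every filling of $\rho$. A pattern is *open* if every member hears every starred block.

Distinct fillings of an open pattern give each member distinct records.

For the rest of the proof, fix $S_1,\dots,S_k$, $\mathcal B$, $M_1,\dots,M_l$, and a rational $\varepsilon>0$. Suppose, for a contradiction, that
$$\Pr\bigl[\{j:M_j\text{ succeeds on }f\text{ in space }b\}\in\mathcal B\bigr]>v+\varepsilon\tag{2}$$
whenever all members of some $S_a$ identify $f$. Choose $r_0$ so that
$$\delta:=\sum_{r\ge r_0}2^{-r}\le\frac{\varepsilon}{20kl},$$
and put $\theta=v+\varepsilon/2$. From now on all patterns begin with $r_0$ zero blocks, and "succeeds" means "succeeds in space $b$." To run the aggregators on a pattern is to run them on a uniformly random filling $x$, independent of $\alpha$.

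**DEFINITION 4.C.** A run of $M_j$ is *short* at block $r$ if its state at time $c_{r+1}$ is $\bot$ or has length at most $b(c_{r+1})+r$. It is *spoiled on* $\rho$ if it is short at some starred block of $\rho$.

There are at most $Q_r$ short states at block $r$. A successful run is short at all sufficiently late blocks.

**LEMMA 4.A.** *For every pattern $\rho$, infinite binary string $g$, and $j\in[l]$, the probability that $M_j$ is spoiled on $\rho$ and succeeds on $xg$ is at most $\delta$.*

*Proof.* Fix $\alpha$, a starred block $r$, and the filling of the other blocks. Two fillings of block $r$ that lead to the same state yield the same later conjectures, so at most one of them gives a success. The probability of being short at $r$ and succeeding is therefore at most $Q_r2^{-L_r}\le2^{-r}$. Sum over $r$. ∎

The next lemma induces unspoiled aggregators to economize on memory.

**LEMMA 4.B.** *For every pattern $\rho$ and $a\in[k]$ there is a binary continuation $w(\rho,a)$ of $\rho$ with the following properties. It consists of zero blocks, a header for some $(S_a,\rho,e)$, and plain blocks. If $\rho$ is open, then for every nonempty further continuation $z$ by plain blocks,*
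$$\Pr\bigl[\{j:M_j\text{ is unspoiled on }\rho\text{ and short at the last block of }\rho\,w(\rho,a)\,z\}\in\mathcal B\bigr]\ge\theta .$$

*Proof.* If $\rho$ is not open, use $e=0$. Suppose it is open.

For each $j$ and filling $x$, choose a clopen set $U_{j,x}$ that differs by measure at most $\delta$ from the set of oracles for which $M_j$ is unspoiled on $\rho$ with filling $x$. These sets constitute finitely much information. For a continuation $w$ by binary blocks, let $E(w)$ be the event
$$\{j:\alpha\in U_{j,x}\text{ and }M_j\text{ is short at the last block of }xw\}\in\mathcal B .$$
Failure to be short is witnessed by a finite computation, and $\mathcal B$ is closed under supersets. So the complement of $E(w)$ is effectively open, uniformly in $w$. The condition
$$\Pr E(w)<\theta+l\delta\tag{3}$$
is therefore r.e.

Define $e$ by the recursion theorem as follows. Let $w_0$ consist of zero blocks followed by the earliest possible header for $(S_a,\rho,e)$. Given $w_s$, search for a proper extension $w_{s+1}$ by plain blocks that satisfies (3). Let $\varphi_e(x,t)$ be bit $t$ of $xw_s$, for the first $s$ at which that bit exists.

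Suppose every search ends, and let $g=\bigcup_s w_s$. Since $\rho$ is open, all members of $S_a$ identify $xg$, for every filling $x$. By Lemma 4.A and the choice of the $U_{j,x}$, except with probability $2l\delta$, every successful $M_j$ has $\alpha\in U_{j,x}$. Outside this exception, the event in (2) implies $E(w_s)$ for all large $s$. By Fatou's lemma, the probability in (2), averaged over $x$, is at most $\theta+3l\delta<v+\varepsilon$. This is a contradiction.

Hence there is a last $w_s$, which we take as $w(\rho,a)$. All its proper plain extensions violate (3). Replacing the $U_{j,x}$ by the sets they approximate costs at most $l\delta$. ∎

## 5. REHEARSALS

Fix an open pattern $\rho_0$. We aim to extend it to an open pattern on which appreciably more runs are spoiled. The choices made from here on need not be effective.

Divide the blocks after $\rho_0$ into consecutive *slots* $u=0,1,\dots$ as follows. Only finitely many patterns $\rho$ end where slot $u$ begins. Append zero blocks to their strings $w(\rho,a)$ until all have the same length. Slot $u$ consists of the blocks these strings occupy, together with one further block $r(u)$. Note that $r(u)\ge r_0+u$.

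**DEFINITION 5.A.** A *history* is $\rho_0$ followed by letters for an initial segment of the slots. A *letter* for slot $u$ is a triple $(\rho,a,y)$. Its *claim* $\rho$ is a history with $u$ letters, its *coalition* is $S_a$, and its *message* $y$ is either $*$ or a binary string of length $L_{r(u)}$.

The letter stands for the padded $w(\rho,a)$, followed by a plain block with body $y$, or by a starred block if $y=*$. Thus histories are patterns. Hearing slot $u$, or being short at it, refers to block $r(u)$.

A claim may be false, and members who can detect this stay awake.

**LEMMA 5.A.** *Let the history $\rho$ have the letter $(\rho',a,y)$ in slot $u'$. Member $i$ hears slot $u'$ of $\rho$ in each of the following cases.*

(i) *$i\notin S_a$.*

(ii) *In some slot $u<u'$ the histories $\rho$ and $\rho'$ have different binary messages, and $i$ hears slot $u$ of at least one of them.*

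*Proof.* In case (ii), take any fillings of $\rho$ and $\rho'$. One of the two records contains its message in full. The other contains a different message or question marks there. So in both cases the test in Rule 3 fails, and $i$ stays awake for the rest of slot $u'$. ∎

**DEFINITION 5.B.**

(i) A *background* designates infinitely many slots as *free* and assigns a letter to every other slot.

(ii) A *plan* is a randomized rule for filling the free slots in order. At each move it knows only the preceding history and its own earlier moves and choices. A random choice among finitely many alternatives determines the claim, the coalition, and whether this move is its last. It then draws a fresh, uniformly random binary message. We require that every execution, in every background, has a last move.

(iii) A *probe for* $S_a$ is a move with coalition $S_a$ whose claim is the preceding history as the plan sees it.

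We now run many copies of a plan $\Pi$ within one history. Each copy has a list of slots and a letter of its own for each of them. Its *view* is the current history with its own letters substituted in those slots. A copy always moves on the basis of its view.

**DEFINITION 5.C.** The procedure $\mathrm{Perform}(C)$ is as follows.

1. Add the next free slot $u$ to the list of $C$. Let $C$ move, and write its letter into the history. If this move is its last, return.
2. Draw $J$ uniformly from $\{0,\dots,R_{r(u)}-1\}$, and do the following $J$ times. Create a copy $C'$ of $\Pi$ with the same list as $C$. With fresh randomness, let $C'$ make its moves for the slots on this list, without writing them into the history. If it halts during these moves, discard it. Otherwise call $\mathrm{Perform}(C')$.
3. Go to step 1.

The copies in step 2 are the *rehearsals started at* $u$. We write $\Pi^\sharp$ for $\mathrm{Perform}(C_0)$, where $C_0$ is a copy of $\Pi$ with empty list. The view of $C_0$ is always the true history.

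We also need a variant $\Pi^*$. Call a completed copy *eligible at* a slot $u$ of its list if every member of its last coalition hears slot $u$ of its view. In $\Pi^*$, when a rehearsal started at $u$ is eligible at $u$, its last message is written as $*$. The message actually drawn serves as the filling read by the aggregators. In $\Pi^\sharp$ nothing is hidden, and every completed copy counts as eligible.

No decision of any copy depends on a hidden message. Given the written history, the hidden messages are therefore independent and uniform.

A *collision* occurs if a rehearsal started at $u$ has the same message for slot $u$ as the written history.

**LEMMA 5.B.** *The following hold for both $\Pi^\sharp$ and $\Pi^*$, in every background.*

(i) *Every execution ends. In particular, $\Pi^\sharp$ is a plan.*

(ii) *The copy $C_0$ executes $\Pi$ in a random background that is independent of its own choices and messages.*

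(iii) *The probability of a collision is at most $\delta$.*

*Proof.* (i) The lists formed in step 1 make a tree under extension. A list ending in $u$ has at most $R_{r(u)}$ immediate successors. If a call never ends, König's lemma gives an infinite branch. Regard the slots of this branch as free, and the written letters elsewhere as a background. In that background $\Pi$ has arbitrarily long executions. Its choices are finitely branching, so it has an infinite execution, contrary to Definition 5.B. The other requirements on a plan are immediate.

(ii) Consider the instance of step 2 that follows the $\nu$th move of $C_0$. Every copy involved, at any depth, has the first $\nu$ slots of $C_0$ on its list. None of them sees a letter of $C_0$. We may therefore draw these interludes in advance for all $\nu$, leaving one free slot before each. Each interlude is finite by the argument for (i). Together with the given background, they form the required background for $C_0$.

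(iii) Fewer than $R_{r(u)}$ rehearsals start at slot $u$. Each draws its message for that slot, if it reaches it, uniformly and independently of the written one. Apply (1) and sum over $u$. ∎

Fix an aggregator $M_j$. Call a completed copy *good at* $u$ if it is eligible at $u$ and $M_j$ is short at the copy's last slot. Discarded copies are not good. The next lemma says that an aggregator with few states is unlikely to reserve this behavior for the true performance.

**LEMMA 5.C.** *Fix $\alpha$, a background, and a filling of the stars in $\rho_0$ and the background. In both $\Pi^\sharp$ and $\Pi^*$, the following holds except with probability $\delta$. For every slot $u$ of $C_0$ other than its last, if $M_j$ is short at $u$ and $C_0$ is good at $u$, then some rehearsal started at $u$ is good at $u$.*

*Proof.* Fix $\nu\ge1$ and condition on the first $\nu-1$ interludes of $C_0$, drawn in advance together with their hidden messages. This fixes its $\nu$th slot $u$ and the number $r=r(u)\ge r_0+\nu-1$.

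Let $\mu$ be the distribution of the choices and messages that a copy makes in the first $\nu$ slots of $C_0$, allowing for early halting. The outcome $\xi$ for $C_0$ has distribution $\mu$. Rehearsals started at $u$ begin with independent samples from $\mu$. If $C_0$ continues beyond $u$, the state of $M_j$ at the end of slot $u$ is a function $q(\xi)$.

For each short state $q$, consider an auxiliary experiment. Place $M_j$ in state $q$ at the end of slot $u$, and conduct $R_r$ successive rehearsals started at $u$. This makes no reference to the letters of $C_0$. Let $p_h(q)$ be the probability that the $h$th rehearsal is the first good one. Then
$$\sum_{h=1}^{R_r}p_h(q)\le1 .$$

Return to the actual experiment and suppose $J=h-1$. The remaining performance of $C_0$ is generated exactly as the $h$th rehearsal would be from the sample $\xi$. The only possible difference is the hiding of the last message, which does not affect what $M_j$ reads. Consider the event that $q(\xi)=q$, that $J=h-1$, that $C_0$ is good at $u$, and that no rehearsal started at $u$ is good. Dropping the restriction on $\xi$ in the auxiliary experiment bounds its probability by $p_h(q)/R_r$.

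Summing over $h$ and over the short states gives $Q_r/R_r=2^{-r}$. Summing over $\nu$ gives at most $\delta$. ∎

We iterate the construction.

**DEFINITION 5.D.** The plan $\Pi_1$ makes one probe for $S_1$. For $1\le d<k$, put
$$\Pi_{d+1}=(\Pi_d\text{ followed by a probe for }S_{d+1})^\sharp .$$
The *principal probe* of $\Pi_1$ is its only move. The principal probes of $\Pi_{d+1}$ are those of the execution of $\Pi_d$ within $C_0$, followed by the last move of $C_0$.

Thus $\Pi_d$ makes principal probes for $S_1,\dots,S_d$, in that order. Each claims the true preceding history.

**LEMMA 5.D.** *Fix $j$, $\alpha$, a background, and a filling as in Lemma 5.C. Except with probability $2d\delta$, an execution of $\Pi_d$ satisfies the following for all $a\le d$. If*
$$T_a=\{a'\le a:M_j\text{ is short at principal probe }a'\}$$
*is nonempty, then the plan fills a slot, no later than principal probe $a$, at which $M_j$ is short and which is heard by every member outside $\bigcap_{a'\in T_a}S_{a'}$.*

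*Proof.* For $d=1$, use Lemma 5.A(i).

Consider $\Pi_{d+1}$. By Lemma 5.B(ii) and induction, the assertion holds for all $a\le d$ except with probability $2d\delta$. At a further cost of $2\delta$, assume that there is no collision and that the conclusion of Lemma 5.C holds.

If $d+1\notin T_{d+1}$, nothing new is required. If $T_{d+1}=\{d+1\}$, the last probe serves.

Otherwise, let $u$ be the slot supplied for $T_d$. Then $M_j$ is short at $u$, and $C_0$ is good at $u$. So some rehearsal started at $u$ ends in a slot $u'$ at which $M_j$ is short. The letter in $u'$ has coalition $S_{d+1}$, and its claim is that rehearsal's view. There being no collision, this view differs from the history in the message of slot $u$. By Lemma 5.A, slot $u'$ is heard by everyone who hears $u$ and by everyone outside $S_{d+1}$. ∎

## 6. THE LOWER BOUND

**LEMMA 6.A.** *Under assumption (2), every open pattern $\rho_0$ has an open extension $\rho$ such that, with probability at least $\varepsilon/(4k)$, some $M_j$ is spoiled on $\rho$ but not on $\rho_0$.*

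*Proof.* Let $\Pi$ be the plan that draws $A$ uniformly from $[k]$, follows $\Pi_k$, and halts at principal probe $A$. Run $\Pi^*$ with all slots free, and let $\rho$ be the resulting history. Each copy draws its own value of $A$. Below, $A$ denotes the value drawn by $C_0$.

*Openness.* Suppose there is no collision. A new starred slot ends a rehearsal that was started at some $u$ and is eligible at $u$. Its letter is a probe, so its claim is the rehearsal's view. Every member of its coalition hears slot $u$ of that view. The view and the history have different binary messages in slot $u$. By Lemma 5.A, all members hear the starred slot. Hence the history is open at every stage.

*An extended experiment.* Draw the background of $C_0$ in advance, as in Lemma 5.B(ii). Let $C_0$ run all of $\Pi_k$ in that background, the rehearsals still being copies of $\Pi$. This extended experiment is independent of $A$. Cutting it off at principal probe $A$ gives the actual experiment. The collision estimate and the openness argument apply to it unchanged.

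In the extended experiment, put
$$Y_a=\{j:M_j\text{ is unspoiled on }\rho_0\text{ and short at principal probe }a\}.$$
The history preceding this probe is open with probability at least $1-\delta$. Given that history and the probe's message, the oracle and the filling are independent and uniform. A run unspoiled on the history is also unspoiled on $\rho_0$. Lemma 4.B therefore gives
$$\Pr[Y_a\in\mathcal B]\ge\theta-\delta\qquad(a\in[k]).\tag{4}$$

*Departure from copying.* Let $D$ be the event that, for some $j$,
$$\bigcap\{S_a:j\in Y_a\}=\emptyset,$$
where the intersection of no sets is $[m]$. Outside $D$, choose $\pi(j)$ in this intersection for each $j$. Then $Y_a\subseteq\pi^{-1}(S_a)$ for all $a$, so at most $vk$ of the $Y_a$ belong to $\mathcal B$. Averaging (4) yields
$$\Pr D\ge\theta-\delta-v=\varepsilon/2-\delta .$$

On $D$, take the least witness $j$, and the least $a$ such that
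$$\bigcap\{S_{a'}:a'\le a,\ j\in Y_{a'}\}=\emptyset .$$
Then $j\in Y_a$. Since $S_a\ne\emptyset$, the set $T_{a-1}$ for $M_j$ is nonempty. The intersection of its coalitions is disjoint from $S_a$.

Apply Lemma 5.D to all $l$ aggregators. Except with probability $2kl\delta$, it supplies a slot $u$ of $C_0$, before principal probe $a$, at which $M_j$ is short and which every member of $S_a$ hears.

*Spoiling.* Independently of all this, $A=a$ with probability $1/k$. In that case $C_0$ is good at $u$ in the actual experiment.

Apply Lemma 5.C to all $l$ aggregators. Except with probability $l\delta$, some rehearsal started at $u$ is also good at $u$. Its last message is starred, and $M_j$ is short there. So $M_j$ is spoiled on $\rho$. It is not spoiled on $\rho_0$, because $j\in Y_a$.

Allowing $\delta$ for collisions, the probability that $\rho$ is open and some aggregator is newly spoiled is at least
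$$\frac{\varepsilon/2-\delta-2kl\delta}{k}-l\delta-\delta\ \ge\ \frac{\varepsilon}{2k}-5l\delta\ \ge\ \frac{\varepsilon}{4k}.$$
Given $\rho$, the oracle and the filling are independent and uniform. Hence some open value of $\rho$ has the required property. ∎

*Proof of Proposition 3.B.* Assume (2). For an open pattern $\rho$, let $\Phi(\rho)$ be the expected number of aggregators spoiled on $\rho$. A run spoiled on a pattern is spoiled on every extension of it. By Lemma 6.A, every open pattern therefore has an open extension on which $\Phi$ is larger by at least $\varepsilon/(4k)$. Starting from $r_0$ zero blocks and iterating, we contradict $\Phi\le l$. ∎

## 7. CONCLUDING REMARKS

The recursiveness of $b$ cannot be dropped from Proposition 3.A. An aggregator can store $t$ data without loss by giving a length $s$, a program that produces the first $s$ data within $t$ steps, and the remaining $t-s$ bits. Let it use the shortest such description, or the raw data if that is shorter. On each recursive $f$, the saving tends to infinity. There are only countably many such $f$, so some $h(t)\to\infty$ with $0\le h(t)\le t$ is bounded by each of these savings plus a constant. Every majority team can then be aggregated in space $t-h(t)$.

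Correctness of the aggregators' conjectures entered the lower bound only through Lemma 4.A. That lemma needs only that almost all conjectures are correct. Proposition 3.B thus remains true when the aggregators are judged by behavioral correctness and need not converge to a single index.

Two questions remain. Lemma 4.A fails when finitely many errors are tolerated, and we do not know the memory cost of aggregation under OSW's FINT criterion. Also, our team relies on the natural order of the data. We do not know whether the same threshold holds when aggregation is required only for functions that the team identifies on every text.

## REFERENCES

BLUM, L., AND BLUM, M. (1975), Toward a mathematical theory of inductive inference, *Inform. Control* **28**, 125–155.

FREIVALDS, R., KINBER, E., AND SMITH, C. H. (1995), On the impact of forgetting on learning machines, *J. Assoc. Comput. Mach.* **42**, 1146–1168.

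GOLDWASSER, S., MICALI, S., AND RACKOFF, C. (1989), The knowledge complexity of interactive proof systems, *SIAM J. Comput.* **18**, 186–208.

JAIN, S., AND SHARMA, A. (1995), On aggregating teams of learning machines, *Theoret. Comput. Sci.* **137**, 85–108.

MEYER, L. (1997), Probabilistic language learning under monotonicity constraints, *Theoret. Comput. Sci.* **185**, 81–128.

OSHERSON, D. N., STOB, M., AND WEINSTEIN, S. (1986), Aggregating inductive expertise, *Inform. Control* **70**, 69–95.

PITT, L. (1989), Probabilistic inductive inference, *J. Assoc. Comput. Mach.* **36**, 383–433.

PITT, L., AND SMITH, C. H. (1988), Probability and plurality for aggregations of learning machines, *Inform. Comput.* **77**, 77–92.

WEXLER, K., AND CULICOVER, P. (1980), "Formal Principles of Language Acquisition," MIT Press, Cambridge, Mass.

WIEHAGEN, R. (1976), Limes-Erkennung rekursiver Funktionen durch spezielle Strategien, *Elektron. Informationsverarb. Kybernet.* **12**, 93–99.
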